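# Communication Bounds for Large Covariance Matrices and Their Leading Principal Component

Claude

*Autonomous unpublished manuscript*

The columns of an $m\times n$ data matrix, whose covariance matrix has spectral norm at most $1$, are divided evenly among $s\ge2$ monitors that share random coins. We prove that for small $\varepsilon$ and $m\ge Cn/\varepsilon^2$, finding a direction whose variance is within $\varepsilon$ of the maximum costs $sn/\varepsilon^2$ bits when interaction is unlimited. This holds up to a polylogarithmic factor, and up to absolute constants if each monitor has one column. If the monitors speak only once, in turn, the order is $n^2/\varepsilon^2$, even for the largest eigenvalue alone. For small $\varepsilon$ and every $m$ we also determine the order of the cost of the whole covariance matrix.

## 1 Introduction

For $A\in\mathbf R^{m\times n}$ put $\mathrm{Co}(A)=(1/m)A^\top A$, and let $\|\cdot\|$ be the spectral norm. In the networks studied by Huang et al. [11], each column of $A$ is a stream recorded by one monitor. To save bandwidth, the monitors send coarse versions of their streams, so that a coordinator receives $A+X$ and performs principal component analysis on $\mathrm{Co}(A+X)$. Böttcher and Wenzel [3] proved bounds for the mean and the variance of $\|\Delta\|$, where
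$$\Delta=\mathrm{Co}(A+X)-\mathrm{Co}(A).$$
Such bounds say how much communication suffices for one particular scheme. We ask how much the best possible scheme needs.

Let $n=sd$ with $s\ge2$, write $A=(A_1\ \dots\ A_s)$, and let monitor $j$ know $A_j\in\mathbf R^{m\times d}$. The setting of [3, 11] is $s=n$. In a *protocol*, the monitors share random coins and write bits on a board that everybody sees. The coins and the board determine who writes next, when the protocol stops, and what its output is. Each bit is a Borel function of the coins, the board, and the writer's block. The *cost* is the maximal number of bits written. Feedback from a coordinator who has no data is free in this model. A protocol is *one-way* if the monitors write in the order $1,\dots,s$ and nobody gets a second turn.

We consider three tasks. For every $A$ with $\|\mathrm{Co}(A)\|\le1$, the output must be, with probability at least $2/3$,

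- (M) a symmetric matrix $\widehat C$ with $\|\widehat C-\mathrm{Co}(A)\|\le\varepsilon$;
- (V) a unit vector $z$ with $z^\top\mathrm{Co}(A)z\ge\lambda_{\max}(\mathrm{Co}(A))-\varepsilon$;
- (L) a number within $\varepsilon$ of $\lambda_{\max}(\mathrm{Co}(A))$.

Let $B_M,B_V,B_L$ be the minimal costs, and let $B_M^\to,B_V^\to,B_L^\to$ be the minimal one-way costs. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $0<\varepsilon\le\varepsilon_0$ with a sufficiently small absolute constant $\varepsilon_0$.

Our main result says that if $m\ge Cn/\varepsilon^2$, then
$$c\,\frac{sn}{\varepsilon^2}\le B_V\le C\,\frac n{\varepsilon^2}\,\min\Big(n,\ s\log^5\frac n\varepsilon\Big).\tag{1}$$
Under the same assumption we show that
$$B_V^\to\asymp B_L^\to\asymp\frac{n^2}{\varepsilon^2},\tag{2}$$
where $\asymp$ means equality up to absolute constant factors. Finally, for every $m\ge1$,
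$$B_M\asymp B_M^\to\asymp mn\,\log\Big(1+\frac{\min(m,n)}{m\varepsilon^2}\Big).\tag{3}$$

Thus, for long streams, interaction reduces the cost of the leading principal component by the number $n/s$ of columns per monitor, up to logarithms. For $s=n$ it gains only a constant factor, and one eigenvector costs as much as the entire matrix. The order in (3) is attained by the noise model of [3], with two changes: the coordinator subtracts $E(\Delta)$, and long streams are first shortened by a random projection.

The closest earlier results concern correlations between two parties. Chakrabarti and Regev [6] proved the optimal lower bound for the Gap-Hamming problem. Hadar, Liu, Polyanskiy, and Shayevitz [9] showed that one bit reveals at most of the order of $\rho^2$ about the presence of a correlation $\rho$, whatever the interaction. Rahmani, Yassaee, Maddah-Ali, and Aref [14] obtained bounds that match up to logarithms for estimating a whole population covariance matrix from split columns, and they also treated interaction between two parties. Tan and Han [17] studied sparse covariance matrices in that model. The order $n^2/\varepsilon^2$ that (3) gives for long streams is therefore essentially known; (3) adds the shorter streams and has no logarithmic gap. For entrywise errors, see Alon and Klartag [2].

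Dividing the monitors into two parties cannot prove (1), because by (1) itself two parties solve (V) with about $n/\varepsilon^2$ bits. Multiparty inequalities such as those of [5] require the parties' data to be independent given the unknown parameter, whereas here the parameter is their dependence. The optimal protocols of Boutsidis, Woodruff, and Zhong [4] address low-rank approximation in the Frobenius norm, which is a different guarantee. Li and Woodruff [12] proved that *linear* sketches for the spectral norm need dimension of order $n^2/\varepsilon^2$. The bound (2) counts bits and permits arbitrary messages.

The key to (1) is Theorem 2.2. It says that if a dependence of strength $\beta$ is spread evenly over $s$ monitors, then one bit reveals at most $12\beta^2/s$ about it.

We leave two questions open: the logarithmic gap in (1), and the order of $B_L$. For (L) with unlimited interaction we obtain the exact order only when $s=n$, the streams are long, and the failure probability is $e^{-n}$ instead of $1/3$.

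## 2 The Gaussian Measure of a Rectangle

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product, and $\gamma$ for the standard Gaussian measure on the space at hand. Let $P_\Sigma$ be the law of a matrix with $m$ independent $N(0,\Sigma)$ rows. The $d\times d$ blocks of an $n\times n$ matrix $F$ are denoted by $F_{jl}$. Logarithms are natural.

Let $K(P\|Q)$ be the relative entropy. It does not increase when the same map is applied to both measures. If $Q$ is a product, then $K(P\|Q)$ is at least the sum of the relative entropies of the marginals. We also use the variational inequality
$$E_P(\varphi)\le K(P\|Q)+\log E_Q(e^\varphi).\tag{4}$$
For an event $\mathcal E$, the choice $\varphi=1_{\mathcal E}\log(1/Q(\mathcal E))$ gives
$$P(\mathcal E)\log\frac1{Q(\mathcal E)}\le K(P\|Q)+\log2.\tag{5}$$
If $P(\mathcal E)\ge0.66$ and $Q(\mathcal E)\le0.56$, then $K(P\|Q)\ge0.02$ by Pinsker's inequality, and (5) yields
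$$K(P\|Q)\ge\frac1{60}\log\frac1{Q(\mathcal E)}.\tag{6}$$

We need two classical Gaussian facts.

*Talagrand's inequality* [16]. If $K(\nu\|\gamma)<\infty$, then some Borel map $\Phi$ carries $\gamma$ to $\nu$ and satisfies $\int|\Phi(x)-x|^2d\gamma(x)\le2K(\nu\|\gamma)$.

*Gebelein's inequality* [8], in its vector form. If $g,g'$ are jointly Gaussian standard vectors whose cross-covariance has norm at most $\alpha$, then
$$|E\langle\varphi(g),\psi(g')\rangle-\langle E\varphi(g),E\psi(g')\rangle|\le\alpha\,\big(E|\varphi(g)|^2\,E|\psi(g')|^2\big)^{1/2}$$
for all square integrable vector-valued $\varphi,\psi$. This form follows by diagonalizing the cross-covariance and expanding in Hermite polynomials.

A *rectangle* is a product $R=R_1\times\dots\times R_s$ of Borel subsets of $\mathbf R^{m\times d}$. For two factors and under symmetry assumptions, lower bounds in the spirit of the next lemma appear in [6] and [13].

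**Lemma 2.1** *Let $F$ be symmetric with $F_{jj}=0$ and $\|F_{jl}\|\le\beta/s$ for all $j,l$, where $\beta\le1/2$. Put $\Gamma=I+F$ and $\Omega=\Gamma^{-1}$. Let $R$ be a rectangle with $P_I(R)>0$, and let $\mu_j$ be the mean of $\gamma(\,\cdot\mid R_j)$. Then*
$$\log\frac{P_I(R)}{P_\Gamma(R)}\le\frac12\sum_{j\ne l}\langle\mu_j,\mu_l\Omega_{lj}\rangle+\frac{4\beta^2}s\log\frac1{P_I(R)}.\tag{7}$$

*Proof.* We have $\|F\|\le\beta$ and $\|(F^p)_{jl}\|\le\beta^p/s$ for $p\ge1$. The Neumann series therefore gives
$$\|\Omega_{jl}\|\le2\beta/s\quad(j\ne l),\qquad\|\Omega_{jj}-I\|\le2\beta^2/s.$$
Put $\nu_j=\gamma(\,\cdot\mid R_j)$ and $h_j=K(\nu_j\|\gamma)=\log(1/\gamma(R_j))$, so that $\sum h_j=\log(1/P_I(R))$. Let $\Phi_j$ be Talagrand's map for $\nu_j$. Take $G=(G_1\ \dots\ G_s)$ with law $P_\Gamma$ and define
$$Y_j=\Phi_j(G_j),\qquad\Theta=Y-G.$$
Each $G_j$ is standard Gaussian. Hence $Y_j$ has law $\nu_j$, $E(\Theta_j)=\mu_j$, and $E|\Theta_j|^2\le2h_j$.

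Let $Q$ be the law of $Y$, let $\nu=\nu_1\otimes\dots\otimes\nu_s$, and put
$$\Lambda(A)=\log\frac{dP_\Gamma}{dP_I}(A)=-\frac m2\log\det\Gamma-\frac12\langle A,A(\Omega-I)\rangle.$$
The map $(\Phi_1,\dots,\Phi_s)$ carries $P_\Gamma$ to $Q$ and $P_I$ to $\nu$. Consequently,
$$K(Q\|\nu)\le K(P_\Gamma\|P_I)=E\Lambda(G).$$
Since $Q(R)=1$ and $d\nu/dP_I=1/P_I(R)$ on $R$,
$$\log\frac1{P_\Gamma(R)}\le K(Q\|P_\Gamma)=K(Q\|\nu)+\log\frac1{P_I(R)}-E\Lambda(Y).$$
The last two displays imply that
$$\log\frac{P_I(R)}{P_\Gamma(R)}\le E\Lambda(G)-E\Lambda(Y)=E\langle\Theta,G(\Omega-I)\rangle+\frac12E\langle\Theta,\Theta(\Omega-I)\rangle.\tag{8}$$

The first term on the right vanishes. Indeed, $\Theta_j$ is a function of $G_j$, and $E(G_l\mid G_j)=G_j\Gamma_{jl}$. Thus the $j$th block of $G(\Omega-I)$ has conditional mean $G_j[\Gamma(\Omega-I)]_{jj}=-G_jF_{jj}=0$ given $G_j$.

In the second term, the diagonal blocks contribute at most $(2\beta^2/s)\sum h_j$. For $j\ne l$, Gebelein's inequality gives
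$$E\langle\Theta_j,\Theta_l\Omega_{lj}\rangle-\langle\mu_j,\mu_l\Omega_{lj}\rangle\le\frac\beta s\cdot\frac{2\beta}s\cdot2\sqrt{h_jh_l}\le\frac{2\beta^2}{s^2}(h_j+h_l).$$
Half the sum of the right-hand sides is at most $(2\beta^2/s)\sum h_j$. Inserting these estimates in (8), we get (7). □

Given a protocol, let $P_\Sigma^*$ be the joint law of the coins and the final board when the input has law $P_\Sigma$.

**Theorem 2.2** *Let $\Sigma,\Sigma'$ be covariance matrices with the same diagonal blocks. Suppose $\Sigma\succeq I/2$ and $\|\Sigma'_{jl}-\Sigma_{jl}\|\le\beta/s$ for all $j,l$, where $\beta\le1/4$. Then, for every $m$ and every protocol of cost $B$,*
$$K(P_\Sigma^*\|P_{\Sigma'}^*)\le\frac{12\beta^2B}s.$$

*Proof.* Put $F=2(\Sigma'-\Sigma)$ and $\Gamma=I+F$. Consider first any partition of $\mathbf R^{m\times n}$ into at most $2^B$ rectangles. Apply Lemma 2.1 with $2\beta$ in place of $\beta$, multiply (7) by $P_I(R)$, and sum over $R$. Under $P_I$ the blocks are independent conditionally on each rectangle. Hence, for $j\ne l$,
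$$\sum_RP_I(R)\langle\mu_j(R),\mu_l(R)\Omega_{lj}\rangle=E_{P_I}\langle A_j,A_l\Omega_{lj}\rangle=0.$$
The entropy of the partition is at most $B\log2$. We obtain
$$\sum_RP_I(R)\log\frac{P_I(R)}{P_\Gamma(R)}\le\frac{16\beta^2}s\,B\log2\le\frac{12\beta^2B}s.\tag{9}$$

We pass to $\Sigma$ and $\Sigma'$ by adding common noise; a shift of correlations by shared randomness is also used in [9]. Let $W$ have law $P_{\Sigma-I/2}$ and be independent of $G$. Then $A=W+G/\sqrt2$ has law $P_\Sigma$ if $G\sim P_I$, and law $P_{\Sigma'}$ if $G\sim P_\Gamma$.

Fix $W$ and the coins. Each written bit imposes a condition on a single block of $G$. The final boards therefore partition the matrices $G$ into at most $2^B$ rectangles, and (9) applies. Now average over $W$ and the coins, and then forget $W$. The last step cannot increase the relative entropy. □

## 3 Two Protocols

Let $Z\in\mathbf R^{m\times n}$ have i.i.d. entries of mean $0$ and variance $1$ that are Gaussian or uniform. By [18, Theorem 4.6.1], with probability at least $1-2e^{-4n}$,
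$$\|\mathrm{Co}(Z)-I\|\le C\big(\sqrt{n/m}+n/m\big).\tag{10}$$
In particular, there is an absolute constant $C_1\ge1$ such that
$$P_\Sigma\big(\|\mathrm{Co}(A)-\Sigma\|>\tau\big)\le2e^{-4n}\quad\text{if }\|\Sigma\|\le2,\ \tau\le1,\ m\ge C_1n/\tau^2.\tag{11}$$
This probability is less than $0.001$ for $n\ge2$.

The first protocol combines two standard devices, random projection and dithering. For dithering in covariance estimation, see [7].

**Proposition 3.1** *Put $r=\min(m,n)$. There is a one-way protocol for (M) that fails with probability at most $e^{-n}$ and costs at most*
$$Cmn\log\Big(1+\frac r{m\varepsilon^2}\Big)\le C\,\frac{n^2}{\varepsilon^2}.$$
*The same holds for (V) and (L).*

*Proof.* Let $m_1=\lceil4C_1n/\varepsilon^2\rceil$. Suppose first that $m\le m_1$, and allow $\|\mathrm{Co}(A)\|\le2$. Put $h=c_0\varepsilon\sqrt{m/n}$, where the absolute constant $c_0$ is so small that $h\le1$.

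Let $u_{ij}$ be shared independent variables, uniform on $[-1/2,1/2]$. The owner of the entry $a_{ij}$ writes the integer $q_{ij}$ nearest to $a_{ij}/h+u_{ij}$. Then $h(q_{ij}-u_{ij})=a_{ij}+x_{ij}$, where the $x_{ij}$ are independent and uniform on $[-h/2,h/2]$. Thus $X=\sigma Z$ with $\sigma^2=h^2/12$, as in [3]. The output is $\widehat C=\mathrm{Co}(A+X)-\sigma^2I$, so that
$$\widehat C-\mathrm{Co}(A)=\frac1m(A^\top X+X^\top A)+\sigma^2(\mathrm{Co}(Z)-I).$$

For unit vectors $y,z\in\mathbf R^n$, Hoeffding's inequality gives
$$P\big(|\langle Ay,Xz\rangle|>t\big)\le2\exp\big(-t^2/(h^2m)\big).$$
A union bound over a $1/4$-net of the sphere with at most $9^n$ points shows that $\|A^\top X\|\le Ch\sqrt{mn}$, except with probability $2e^{-4n}$. Together with (10), this gives
$$\|\widehat C-\mathrm{Co}(A)\|\le C\big(h\sqrt{n/m}+h^2n/m\big)\le\varepsilon/2$$
for small $c_0$, except with probability $4e^{-4n}$.

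A prefix code represents an integer $q$ by $C\log(2+q^2)$ bits. We have $|q_{ij}|\le|a_{ij}|/h+1$ and $|A|^2\le2mr$. By concavity, the total length is at most $Cmn\log(2+r/(m\varepsilon^2))$. This has the asserted order because $r/(m\varepsilon^2)\ge c$.

If $m>m_1$, replace $A$ by $A'=GA/\sqrt m$, where $G\in\mathbf R^{m_1\times m}$ is a shared standard Gaussian matrix. Each monitor can compute its block of $A'$. By (11), $\|\mathrm{Co}(A')-\mathrm{Co}(A)\|\le\varepsilon/2$ except with probability $2e^{-4n}$. Applying the first part to $A'$ costs $Cn^2/\varepsilon^2$ bits, which again has the asserted order.

In both cases we stop the protocol if its budget is exceeded. The total failure probability is at most $6e^{-4n}\le e^{-n}$. For (V) and (L), run the protocol with $\varepsilon/2$ and take a leading eigenvector or the largest eigenvalue of $\widehat C$. □

The second protocol is a noisy power method; compare [1, 10]. We include a short analysis that covers the rounding errors.

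**Proposition 3.2** *For every $m$ we have $B_V\le Csn\,\varepsilon^{-2}\log^5(n/\varepsilon)$.*

*Proof.* Put $\Sigma=\mathrm{Co}(A)$, $T=\lceil C_2\varepsilon^{-1}\log^2(n/\varepsilon)\rceil$, and $q=C_3nT$, where $C_2,C_3$ are large absolute integers. We construct vectors $x_0,\dots,x_T\in\mathbf R^n$, starting from a standard Gaussian $x_0$. Monitor $j$ keeps the $j$th block $x_{t,j}$.

In round $t$, take a fresh shared standard Gaussian $G\in\mathbf R^{q\times m}$ and let $Y=GA/\sqrt m$. Its rows are independent and $N(0,\Sigma)$. Monitor $j$ rounds each coordinate $w$ of $Y_jx_{t,j}$, independently and without bias, to one of its two neighbors in $\{0,\pm1,\pm2,\pm4,\dots\}$, and writes the result. The rounding has variance at most $w^2+1$. With $y\in\mathbf R^q$ the sum of the $s$ written vectors, put
$$x_{t+1}=x_t+Y^\top y/q=(I+\Sigma)x_t+\zeta_t.$$

Given the past, $\zeta_t$ is an average of $q$ independent centered vectors. Centered jointly Gaussian variables satisfy $E(\xi^2\eta^2)\le3E(\xi^2)E(\eta^2)$. Hence, for $b\sim N(0,\Sigma)$ and a unit vector $z$, the conditional variance of $\langle\zeta_t,z\rangle$ is at most
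$$\frac1q\,E_b\Big[\langle b,z\rangle^2\Big(\langle b,x_t\rangle^2+\sum_j\big(\langle b_j,x_{t,j}\rangle^2+1\big)\Big)\Big]\le\frac{6|x_t|^2+s}q.$$
The vectors $x_0,\zeta_0,\zeta_1,\dots$ are uncorrelated, so $E|x_t|^2\ge\operatorname{tr}(I+\Sigma)^{2t}\ge n\ge s$. It follows that $E(\zeta_t\zeta_t^\top)\preceq(7/q)E|x_t|^2\,I$.

Let $\lambda=1+\|\Sigma\|\le2$ and $S=(I+\Sigma)/\lambda$, and put
$$u_t=\lambda^{-t}x_t,\qquad e_t=u_t-S^tx_0,\qquad\varphi_t=\operatorname{tr}S^{2t}\ge1.$$
Since $e_t=\sum_{i<t}\lambda^{-i-1}S^{t-1-i}\zeta_i$ and $S\succeq I/\lambda$, we have
$$E(e_te_t^\top)\preceq\frac7q\sum_{i<t}E|u_i|^2\,S^{2(t-i)}.\tag{12}$$
Chebyshev's sum inequality gives $\varphi_i\varphi_{t-i}\le n\varphi_t$. Taking traces in (12) and using induction, we get for $t\le T$
$$E|e_t|^2\le14\varphi_t/C_3,\qquad E|u_t|^2=\varphi_t+E|e_t|^2\le2\varphi_t.$$

Let $\alpha_i$ be the eigenvalues of $S$ and let $p_i=\alpha_i^{2t}/\varphi_t$. For $t\ge1$, Jensen's inequality yields
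$$\frac{\operatorname{tr}((I-S)S^{2t})}{\varphi_t}\le\frac1{2t}\sum_ip_i\log\alpha_i^{-2t}\le\frac1{2t}\log\frac n{\varphi_t}\le\frac{\log n}{2t}.$$
Using (12) once more, we obtain for large $C_2$
$$E\langle(I-S)u_T,u_T\rangle\le\varphi_T\log n\,\Big(\frac1{2T}+\frac{7n(1+\log T)}q\Big)\le10^{-6}\varepsilon\varphi_T.$$

For $\theta>0$ we have $E\exp(-\theta|S^Tx_0|^2/\varphi_T)\le(1+2\theta)^{-1/2}$. With $\theta=500$, this shows that $|S^Tx_0|^2\ge10^{-3}\varphi_T$ with probability at least $0.94$. For large $C_3$, Markov's inequality gives $|e_T|^2\le10^{-4}\varphi_T$ and $\langle(I-S)u_T,u_T\rangle\le10^{-4}\varepsilon\varphi_T$, each with probability at least $0.99$. On these three events $|u_T|^2\ge4\cdot10^{-4}\varphi_T$. Consequently,
$$\|\Sigma\|-\frac{x_T^\top\Sigma x_T}{|x_T|^2}\le\frac\varepsilon2,\qquad|x_T|^2\ge4\cdot10^{-4}n.$$

Finally, each coordinate $w$ of $x_T$ is written with an error of at most $c\varepsilon(1+|w|)$, and the resulting vector is normalized. For small $c$ this changes the Rayleigh quotient by at most $\varepsilon/2$.

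In all, $sqT+n$ numbers are written. Before rounding, each has second moment at most $2n4^T$. Thus, with probability at least $0.99$, all are bounded by $2^{CT}$, and we stop if one is not. In floating point form each takes $C\log(n/\varepsilon)$ bits, which gives the asserted cost. □

## 4 The Leading Principal Component

For the lower bounds we put
$$\tau=4\varepsilon,\qquad\rho=60\tau,$$
and assume that $\rho\le1/8$. By running a protocol on $A/2$, we obtain one that has accuracy $\tau$ whenever $\|\mathrm{Co}(A)\|\le4$. We use it in this form on all Gaussian inputs.

**Theorem 4.1** *If $m\ge Cn/\varepsilon^2$, then*
$$c\,\frac{sn}{\varepsilon^2}\le B_V\le C\,\frac n{\varepsilon^2}\,\min\Big(n,\ s\log^5\frac n\varepsilon\Big).$$
*In particular, $B_V\asymp n^2/\varepsilon^2$ if $s=n$.*

*Proof.* The upper bound is contained in Propositions 3.1 and 3.2. For $v\in\{-1,1\}^n$ with blocks $v_1,\dots,v_s$, put
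$$\Sigma_v=I+\frac\rho n\Big(vv^\top-\operatorname{diag}(v_1v_1^\top,\dots,v_sv_s^\top)\Big).$$
The vector $v$ is an eigenvector with eigenvalue $1+\rho(1-1/s)\ge1+\rho/2$. All other eigenvalues lie in $[1-\rho/s,1]$. The diagonal blocks of $\Sigma_v$ are identities, and the other blocks have norm $\rho/s$. For a protocol of cost $B$, Theorem 2.2 gives
$$K(P_{\Sigma_v}^*\|P_I^*)\le12\rho^2B/s.\tag{13}$$

Let $v$ be uniformly distributed. Denote by $P$ the joint law of $v$, the coins, and the board when the input has law $P_{\Sigma_v}$. Denote by $Q$ the corresponding law when the input has law $P_I$ and is independent of $v$. Then $K(P\|Q)\le12\rho^2B/s$ by (13). Consider the event
$$\mathcal E=\{\langle z,v\rangle^2\ge0.9\,n\},$$
where $z$ is the output.

Under $P$, with probability at least $0.66$ the protocol succeeds and $\|\mathrm{Co}(A)-\Sigma_v\|\le\tau$; see (11). In that case
$$\frac\rho2\Big(1-\frac{\langle z,v\rangle^2}n\Big)\le\lambda_{\max}(\Sigma_v)-z^\top\Sigma_vz\le3\tau,$$
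so $\mathcal E$ occurs. Under $Q$, the vectors $z$ and $v$ are independent. The inequalities of Markov and Hoeffding therefore give
$$Q(\mathcal E)\le\min\big(5/9,\ 2e^{-0.45n}\big)\le e^{-cn}.$$
Now (6) implies that $12\rho^2B/s\ge cn$. □

**Corollary 4.2** *Let $m\ge Cn/\varepsilon^2$ and $e^{-n}\le\delta\le1/3$. Every protocol that solves (L) with failure probability at most $\delta$ costs at least $cs\,\varepsilon^{-2}\log(1/\delta)$. For $s=n$ and $\delta=e^{-n}$, this order is attained.*

*Proof.* Fix $v$ and consider the event that the output exceeds $1+\rho/4$. By (11), its probability is at least $0.66$ under $P_{\Sigma_v}^*$ and at most $\delta+2e^{-4n}\le1.01\,\delta$ under $P_I^*$. Apply (6) and (13). The last assertion follows from Proposition 3.1. □

## 5 One-Way Protocols

In this section and the next, we merge the first $\lfloor s/2\rfloor$ monitors into one party and the next $\lfloor s/2\rfloor$ into another. A remaining monitor gets the zero block. The two parties hold matrices $X,Y\in\mathbf R^{m\times k}$, where $k=d\lfloor s/2\rfloor\ge n/3$.

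Adding zero rows and rescaling leaves $\mathrm{Co}(A)$ unchanged. For the lower bound in (2) we may therefore assume that
$$m=\lceil2C_1k/\tau^2\rceil.$$
Then $\rho^2m\le Lk$ with an absolute constant $L\ge1$.

Let $x,y$ be independent and uniform on the unit sphere of $\mathbf R^k$. We compare two laws of $(x,y,X,Y)$. Under $Q$, all four are independent and $X,Y$ are standard Gaussian. Under $P$, given $x$ and $y$, the rows of $(X\ Y)$ are independent centered Gaussian vectors with covariance
$$\Sigma_{x,y}=\begin{pmatrix}I&\rho xy^\top\\ \rho yx^\top&I\end{pmatrix}.$$
The pair $(x,X)$ has the same law under $P$ and $Q$.

**Lemma 5.1** *There is an absolute constant $c_1>0$ with the following property. Let $\pi=\pi(X)$ take at most $2^B$ values, where $B\le c_1k^2/\varepsilon^2$. Then*
$$P(\mathcal E)\le0.11+\sqrt{3\,Q(\mathcal E)}\tag{14}$$
*for every event $\mathcal E$ determined by $(\pi,Y)$, and*
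$$P(\mathcal E)\le0.11+\sqrt{2e^{k/4}Q(\mathcal E)}\tag{15}$$
*for every event $\mathcal E$ determined by $(\pi,Y,y)$.*

*Proof.* We use the second moment method with a truncation that depends on $\pi$. Put $\eta=1/(4L)$ and $\kappa=\eta^2m/40\ge ck/\varepsilon^2$. Choose $\varepsilon_0$ and $c_1$ so small that
$$L\rho^2\le1/8,\qquad\kappa\ge\max(9Lk,20),\qquad B/k\le\kappa/20.$$

For each value of $\pi$, let $X'$ have the conditional law of $X$ given that value, and define
$$f_\pi(\xi)=\Pr\big(\|X'\|\le2\sqrt m,\ |X'^\top\xi|>\eta m\big),\qquad\xi\in\mathbf R^m.$$
On the event in parentheses, the projection of $\xi$ onto the column space of $X'$ has squared length greater than $\eta^2m/4$. Since $Ee^{\chi_k^2/4}=2^{k/2}$, Fubini's theorem gives
$$\int f_\pi\,d\gamma\le2^{k/2}e^{-\eta^2m/16}\le e^{-2\kappa}.$$
Thus $\mathcal B_\pi=\{f_\pi>e^{-\kappa}\}$ satisfies $\gamma(\mathcal B_\pi)\le e^{-\kappa}$.

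Let $I(\cdot\,;\cdot)$ denote mutual information. For an orthonormal basis $x_1,\dots,x_k$, the vectors $Xx_i$ are independent, whence $\sum_iI(Xx_i;\pi)\le B$. Averaging over a uniformly random basis gives
$$I(Xx;\pi)\le I(Xx;\pi\mid x)\le B/k.$$
The vector $Xx$ is standard Gaussian. Applying (5) to the joint law of $(Xx,\pi)$ and the product of its marginals, we get
$$\Pr(Xx\in\mathcal B_\pi)\le(B/k+1)/\kappa\le0.1.$$
By (11), the event $\mathcal G=\{\|X\|\le2\sqrt m,\ Xx\notin\mathcal B_\pi\}$ therefore has probability at least $0.89$.

We have $dP/dQ=M_\rho(Xx,Yy)$, where
$$M_a(\xi,\zeta)=(1-a^2)^{-m/2}\exp\frac{2a\langle\xi,\zeta\rangle-a^2(|\xi|^2+|\zeta|^2)}{2(1-a^2)}$$
is Mehler's kernel. Put $H=E_Q\big(1_{\mathcal G}\,M_\rho(Xx,Yy)\mid\pi,Y\big)$. If $\mathcal E$ is determined by $(\pi,Y)$, then
$$P(\mathcal E)\le0.11+E_Q(1_{\mathcal E}H)\le0.11+\sqrt{Q(\mathcal E)\,E_Q(H^2)}.$$

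Let $(X',x',y')$ be a conditionally independent copy of $(X,x,y)$ given $\pi$, and put $t=\langle y,y'\rangle$. The vectors $Yy$ and $Yy'$ have correlation $t$, and the parameters of Mehler kernels multiply under composition. Hence
$$E_Q(H^2)\le E\big(1_{\mathcal G}\,1_{\{\|X'\|\le2\sqrt m\}}\,M_{\rho^2t}(Xx,X'x')\big).\tag{16}$$
We estimate the kernel by
$$M_a(\xi,\zeta)\le\exp\Big(ma^2+\frac{a\langle\xi,\zeta\rangle}{1-a^2}\Big)\qquad(|a|\le1/2)$$
and split the domain of integration in (16) into two parts.

By the definition of $\mathcal G$, the part where $|X'^\top Xx|>\eta m$ has probability at most $e^{-\kappa}$. There the integrand is at most $e^{9\rho^2m}\le e^{9Lk}$. This part contributes at most $1$.

On the other part we integrate first over $x'$, using $Ee^{\langle w,x'\rangle}\le e^{|w|^2/(2k)}$. The result is at most
$$\exp\Big(m\rho^4t^2+\frac{(2\rho^2t\eta m)^2}{2k}\Big)\le\exp\big((L\rho^2+2L^2\eta^2)kt^2\big)\le e^{kt^2/4}.$$
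With an independent standard normal $g$, we have
$$Ee^{kt^2/4}=Ee^{gt\sqrt{k/2}}\le Ee^{g^2/4}=\sqrt2.$$
Thus $E_Q(H^2)\le1+\sqrt2<3$, which proves (14).

For (15), condition also on $y$ in the definition of $H$. Then $y'=y$ and $t=1$, and the same estimates give $E_Q(H^2)\le1+e^{k/4}\le2e^{k/4}$. □

**Theorem 5.2** *If $m\ge Cn/\varepsilon^2$, then $B_L^\to\asymp B_V^\to\asymp n^2/\varepsilon^2$ for every $s\ge2$.*

*Proof.* The upper bounds are in Proposition 3.1. For the lower bounds, note that once the coins are fixed, the board written by the first party is a function $\pi(X)$ with at most $2^B$ values. The output is a function of $(\pi,Y)$.

Consider (L). Taking the median of a bounded number of parallel runs, we may assume that the failure probability is at most $0.04$. Let $\mathcal E$ be the event that the output exceeds $1+\rho/2$. We have $\lambda_{\max}(\Sigma_{x,y})=1+\rho$. By (11), the coins can therefore be fixed so that $1-P(\mathcal E)+Q(\mathcal E)\le0.1$. This is incompatible with (14), and hence $B>c_1k^2/\varepsilon^2$.

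Consider (V). If $k<20$, Theorem 4.1 suffices, so let $k\ge20$. Let $z_1,z_2\in\mathbf R^k$ be the parts of the output that belong to the two parties. Under $P$, the coins can be fixed so that, with probability at least $0.66$,
$$1+2\rho\langle z_1,x\rangle\langle z_2,y\rangle\ge1+\rho-3\tau=1+0.95\rho.$$
Because $2|z_1||z_2|\le1$, this implies the event
$$\mathcal E=\{z_2\ne0,\ |\langle z_2,y\rangle|\ge0.95\,|z_2|\}.$$
Under $Q$, the vector $y$ is independent of $z_2$, so $Q(\mathcal E)\le2e^{-0.45k}$. If $B\le c_1k^2/\varepsilon^2$, then (15) gives $0.66\le0.11+2e^{-0.1k}$, which is false. □

**Corollary 5.3** *Let $n\ge2$ and $m\ge Cn/\varepsilon^2$. Suppose a randomized algorithm reads the columns of an arbitrary $A\in\mathbf R^{m\times n}$ once, one after another, and with probability at least $2/3$ finds $\|A\|$ within a factor $1\pm\varepsilon$. Then it needs at least $cn^2/\varepsilon^2$ bits of memory.*

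*Proof.* The algorithm solves (L) with accuracy $3\varepsilon$. In the preceding proof for (L), take $k=\lfloor n/2\rfloor$ and let $\pi$ be the state of the memory after $k$ columns. □

## 6 The Whole Covariance Matrix

When $\varepsilon$ is much smaller than $\sqrt{n/m}$, we need to know that an inner product of independent vectors cannot be too concentrated. The idea of selecting many well separated vectors from a large set is taken from work on the Gap-Hamming problem; see Sherstov [15].

**Lemma 6.1** *Let $a,b\in\mathbf R^m$ be independent random vectors whose laws have relative entropy at most $h$ with respect to $\gamma$. If $\Pr(|\langle a,b\rangle-w|\le t)\ge1/4$ for some $w\in\mathbf R$ and $t>0$, then*
$$\log(\sqrt m/t)\le C(1+h/m).$$

*Proof.* Let $V$ be the set of all $v\in\mathbf R^m$ with $\Pr(|\langle a,v\rangle-w|\le t)\ge1/8$. Then $\Pr(b\in V)\ge1/8$, and (5) gives $\gamma(V)>e^{-8(h+1)}$. Put
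$$p=\lceil m/2\rceil,\qquad\ell^2=\frac m{2e}\,e^{-32(h+1)/m}.$$
A subspace of dimension less than $p$ has codimension $q\ge m/2$. The unit ball of $\mathbf R^q$ has volume at most $(2\pi e/q)^{q/2}$. Hence the $\ell$-neighborhood of the subspace has Gaussian measure at most
$$(e\ell^2/q)^{q/2}\le e^{-8(h+1)}.$$
We can therefore choose $v_1,\dots,v_p\in V$, each at distance greater than $\ell$ from the span of its predecessors.

Let $N(u)$ be the number of indices $i$ with $|\langle u,v_i\rangle-w|\le t$. Then $EN(a)\ge p/8$. If $u\sim\gamma$, then $\langle u,v_i\rangle$, conditionally on the preceding inner products, is normal with standard deviation greater than $\ell$. The $i$th condition thus holds with conditional probability at most $t/\ell$. For $t<\ell$ it follows that $\int(\ell/t)^Nd\gamma\le2^p$, and (4) yields
$$\frac p8\log\frac\ell t\le h+p\log2.$$
This inequality is trivial for $t\ge\ell$. It remains to note that $\log(\sqrt m/\ell)\le1+16(h+1)/m$. □

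**Theorem 6.2** *For all $m\ge1$ and $s\ge2$,*
$$B_M\asymp B_M^\to\asymp mn\,\log\Big(1+\frac{\min(m,n)}{m\varepsilon^2}\Big).$$

*Proof.* The upper bound is Proposition 3.1. Let $B$ be the cost of a protocol for (M) and put $r=\min(m,n)$. We prove three lower bounds.

First let $p=\max(1,\lfloor r/2\rfloor)$. By comparison of volumes, the unit ball of the spectral norm in $\mathbf R^{p\times(n-p)}$ contains at least $(5\varepsilon)^{-p(n-p)}$ matrices $N$ at mutual distance at least $5\varepsilon$. For each of them take $A=\sqrt{m/2}\,(I_p\ N)$, padded with zero rows. Then $\|\mathrm{Co}(A)\|\le1$, and $N/2$ is a block of $\mathrm{Co}(A)$. An output is thus correct for at most one of these inputs. Fixing the coins suitably, we get $2^B\ge(2/3)(5\varepsilon)^{-p(n-p)}$. Since $p(n-p)\ge nr/6$,
$$B\ge cnr\log(1/\varepsilon).\tag{17}$$

Next, merge the monitors into two parties with $k$ columns each, and suppose $m\ge Cn/\varepsilon^2$. Choose $N$ uniformly from a set of at least $4^{k^2}$ matrices in the spectral unit ball of $\mathbf R^{k\times k}$ at mutual distance at least $1/4$. Put
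$$\Sigma_N=\begin{pmatrix}I&\rho N\\ \rho N^\top&I\end{pmatrix}.$$
Theorem 2.2, with two parties and $\beta=2\rho$, gives $K(P_{\Sigma_N}^*\|P_I^*)\le24\rho^2B$.

Consider the event that the leading $2k\times2k$ block of the output is within $2\tau$ of $\Sigma_N$. Its probability is at least $0.66$ if the input has law $P_{\Sigma_N}$. It is at most $4^{-k^2}$ if the input has law $P_I$ and is independent of $N$, because the matrices $\Sigma_N$ are at least $15\tau$ apart. By (6), $B\ge cn^2/\varepsilon^2$.

If $m<Cn/\varepsilon^2$, we may apply this bound with the larger tolerance $\sqrt{Cn/m}$, provided that it does not exceed $\varepsilon_0$. Hence there is an absolute constant $C_0\ge C_1$ such that
$$B\ge cn\min(m,n/\varepsilon^2)\qquad\text{for }m\ge C_0n.\tag{18}$$

For the third bound, let $m\ge C_0n$ and give the two parties independent standard Gaussian matrices. By (11), we can fix the coins so that the success probability is at least $0.66$. The rectangles of measure less than $2^{-B}/10$ have total measure at most $0.1$. Thus some rectangle $R$ of the protocol has $\log(1/P_I(R))\le B+3$ and conditional success probability at least $1/2$.

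Condition on $R$. The two parties' matrices remain independent, and the output is constant. Let $a_i$ and $b_j$ be their columns, and let $w_{ij}/m$ be the corresponding entries of the output. On success,
$$\sum_{i,j=1}^k(\langle a_i,b_j\rangle-w_{ij})^2\le km^2\tau^2,$$
so at least three quarters of the pairs satisfy
$$|\langle a_i,b_j\rangle-w_{ij}|\le t:=2m\tau/\sqrt k.$$
The probability of this inequality, averaged over the pairs, is therefore at least $3/8$.

The relative entropies of the columns with respect to $\gamma$ add up to at most $B+3$. Hence at most one eighth of the pairs contain a column whose relative entropy exceeds $h=16(B+3)/k$. Some pair thus satisfies the hypotheses of Lemma 6.1, and we conclude that
$$\log\frac n{m\varepsilon^2}\le C\Big(1+\frac B{mn}\Big)\qquad\text{for }m\ge C_0n.\tag{19}$$

If $m<C_0n$, the theorem follows from (17). If $m\ge C_0n$, it follows from (19) when $n/(m\varepsilon^2)$ exceeds a sufficiently large absolute constant, and from (18) otherwise. □
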